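# Congruence Closure Modulo Nested Permutation Equations: A Dichotomy for a Surjective Function Symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study congruence closure modulo *nested permutation equations*. These are equations over one function symbol $f$ in which every variable occurs exactly once on each side, and at the same depth. Flat permutation equations and the medial law are examples. We assign a width to each finite set $E$ of such equations and prove a dichotomy for surjective $f$: the word problem for finite sets of ground equations modulo $E$ is decidable in polynomial time if $E$ has bounded width, and is undecidable otherwise. The undecidability half does not need surjectivity. We also classify two families without assuming surjectivity. For equations that permute the variables of $(xy)(zw)$, the problem is either polynomial or undecidable. In particular, some finitely presented medial groupoid has an undecidable word problem. For a commutative (or fully symmetric) symbol, every linear equation that does not follow from that symmetry makes the problem EXPSPACE-hard, and every such nested permutation equation makes it undecidable.

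## 1 Introduction

Congruence closure decides in polynomial time whether a ground equation follows from finitely many others [7, 12, 18]. Applications often involve function symbols with additional properties, so it is important to know which theories can be built into the procedure. Associativity and commutativity together can be built in [3, 10], although the problem then becomes EXPSPACE-hard [14]. Adding distributivity makes it undecidable [13]. Shallow theories over a fixed signature remain polynomial [19].

Kim and Lynch [11] extended abstract congruence closure [4] to *flat* permutation equations $f(x_1,\ldots,x_k)\approx f(x_{\rho(1)},\ldots,x_{\rho(k)})$. Using the equality test of [1], they obtained a polynomial time procedure for every fixed set of these equations. Many symmetries, however, involve several nested occurrences of a symbol [2]. A basic example is the *medial law*
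$$f(f(x,y),f(z,w))\approx f(f(x,z),f(y,w)).$$
Equality modulo such equations alone is decidable, since every equivalence class is finite. Unification and static equivalence are undecidable for certain specially constructed variable-permuting theories [8, 17]. Those constructions do not determine the status of congruence closure modulo a given law.

In this paper, we consider all equations over one symbol $f$ that rearrange the variables and keep the depth of each. For surjective $f$ we give a complete classification (Theorem 2). A fixed finite set of such equations admits polynomial time congruence closure if it has *bounded width*. Otherwise the word problem, with the ground equations as part of the input, is undecidable. Thus no intermediate complexity occurs. The criterion is sensitive to small changes: of two equations that each swap a pair of variables in the same term, one can be polynomial and the other undecidable (Example 1).

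Surjectivity is needed only for the polynomial half, where it cannot be dropped in general (Example 2). Without it we obtain two further classifications.

- For equations that permute the variables of $f(f(x,y),f(z,w))$, the problem is polynomial if they all preserve the pairing of the variables. Otherwise it is undecidable for a fixed set of ground equations (Theorem 13). We know of no earlier proof of this for the medial law.
- For a fully symmetric symbol, the tractability result of [11] cannot be extended by any linear equation in that symbol. Each new linear equation makes the problem EXPSPACE-hard, and each new nested permutation equation makes it undecidable (Theorem 14).

Several of our tools have precedents. Groups and monoids attached to identities appear in [6, 20]. The distinction between linear identities that preserve the term tree and those that do not goes back to Belousov's work on quasigroups [5]. Saturation by Horn clauses over a bounded set of terms is the method of local theories [15]. Our models follow the representation of medial groupoids by commutative monoids with automorphisms [9]. Counter machines are a standard source of undecidability in varieties [22], and the argument that reversing a deterministic machine is harmless is Post's [21]. The new ingredients are the width, the decomposition of derivations in Lemma 9, and the transport of counters in Section 5.

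## 2 Preliminaries

Fix a symbol $f$ of arity $k\ge2$ and let $A=\{1,\ldots,k\}$. Positions are words over $A$, and the *level* of a position is its length.

An equation between terms built from $f$ and variables is *linear* if each of its variables occurs exactly once on each side. It is a *nested permutation equation* if, in addition, each variable has the same level on both sides. A *cluster* of a term is the set of variables of one of its subterms. A linear equation is *tree-preserving* if its sides have the same clusters. Equivalently, it follows from the set of all flat permutation equations for $f$.

For a fixed finite set $E$ of equations, $\mathrm{WP}(E)$ is the following problem. Given a finite set $P$ of ground equations and ground terms $s,t$, decide whether $s\approx t$ holds in every model of $E\cup P$. The input may contain arbitrary uninterpreted symbols. The problem $\mathrm{WP}_s(E)$ asks the same question for *surjective* models, that is, models in which $f$ is onto. This amounts to adding the equation $f(p_1(x),\ldots,p_k(x))\approx x$ with new symbols $p_i$. Both problems are recursively enumerable (r.e.).

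A *flat input* consists of a finite set $K$ of constants, a set $P$ of equations $f(a_1,\ldots,a_k)\approx a$ over $K$ with distinct left-hand sides, and two constants to be compared. For polynomial upper bounds it suffices to treat flat inputs. Indeed, name every subterm by a constant. Then alternately merge constants by ordinary congruence closure and by the procedure for flat inputs. When nothing changes, a product of models separates all remaining constants, and the uninterpreted symbols can be interpreted on this product.

Until Section 6, $E$ is a finite set of nested permutation equations, and $d\ge1$ bounds the depth of their sides. Each equation $s\approx t$ of $E$ defines a permutation $\pi$ of $A^d$: if a variable has position $u$ in $s$ and $u'$ in $t$, then $\pi(uv)=u'v$. The equation is tree-preserving if and only if $\pi$ is an automorphism of the tree of prefixes of $A^d$.

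We view $A^N$ as the set of leaves of the complete term of depth $N$. Let $|w|+d\le N$. A *move at $w$* is a permutation of $A^N$ that sends $wuv$ to $w\,\pi^{\pm1}(u)\,v$, for one of the permutations $\pi$ above, and fixes all words not beginning with $w$. Its level is $|w|$. The group generated by the moves is denoted by $H$, leaving $N$ implicit.

If $M$ is an algebra and $z:A^n\to M$, then $\mathrm{val}(z)$ is the value of the complete term with leaves $z$. We write composition of maps as juxtaposition. If $M$ is a model of $E$ and $z:A^N\to M$, then $\mathrm{val}(z\mu)=\mathrm{val}(z)$ for every move $\mu$.

## 3 Width of nested permutation equations

**Definition 1.**

(i) The *cylinder* $[w]\subseteq A^N$ is the set of words with prefix $w$. A *cell* is a set $h[w]$ with $h\in H$. It is the image of the *chart* $u\mapsto h(wu)$, $u\in A^{N-|w|}$. All three have level $|w|$.

(ii) A *connected union* is the union of a nonempty family of cells whose intersection graph is connected. A *block of level $j$* is a maximal connected union of cells of level $j$.

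(iii) The *width* of $E$ is the least $b\le\infty$ such that, for every $N$, every connected union is a union of at most $b$ cylinders.

Thus a cell is a set of leaves that the moves can gather into one subterm. Bounded width says that overlapping sets of this kind always make up boundedly many subterms. If $E$ is tree-preserving, in particular if it is flat, then all cells are cylinders and the width is $1$.

**Theorem 2.** *Let $E$ be a finite set of nested permutation equations for $f$.*

*(i) If $E$ has bounded width, then $\mathrm{WP}_s(E)$ is decidable in polynomial time.*

*(ii) Otherwise, both $\mathrm{WP}_s(E)$ and $\mathrm{WP}(E)$ are r.e.-complete.*

We prove (i) in Section 4 and (ii) in Section 5. Note that the blocks of level $j$ partition $A^N$, are unions of cylinders of level $j$, and are permuted by $H$. Every cell or block of level at least $j$ lies in one block of level $j$.

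**Definition 3.** A *side node* of $\xi\in A^N$ is a word $\xi_1\cdots\xi_{i-1}y$ with $y\in A$ and $y\ne\xi_i$. For a move $\mu$, the bipartite graph $\Gamma(\mu,\xi)$ joins a side node $s$ of $\xi$ to a side node $s'$ of $\mu\xi$ if $\mu[s]\cap[s']\neq\emptyset$.

The graph $\Gamma_N$ has the vertices $(\xi,s)$, where $s$ is a side node of $\xi$, and the edges of all the graphs $\Gamma(\mu,\xi)$. The level of $(\xi,s)$ is $|s|$. The *span* of $E$ is the supremum, over all $N$, of the level differences within a component of $\Gamma_N$.

The cylinders of the side nodes of $\xi$ partition $A^N\setminus\{\xi\}$, and there are $k-1$ of them at each level $1,\ldots,N$.

**Lemma 4.** *In each component of $\Gamma(\mu,\xi)$, levels differ by less than $d$, and the two sides have equally many nodes of each level.*

*Proof.* Let $\mu$ be a move at $w$. If $w$ is not a prefix of $\xi$, then $\mu$ fixes $\xi$ and preserves each of its side cylinders. Otherwise, call the levels $|w|+1,\ldots,|w|+d$ the *window*. Each side cylinder outside the window is mapped onto a side cylinder of $\mu\xi$ of the same level. This proves the first claim.

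For any component, $\mu$ maps the union of its cylinders on one side onto the union of its cylinders on the other. If a side has $\kappa_i$ nodes of level $i$, its union has $\sum_i\kappa_ik^{N-i}$ elements. Since $\kappa_i<k$, the second claim follows from the uniqueness of base $k$ expansions. ∎

**Lemma 5.** *(i) The width of $E$ is finite if and only if its span is finite.*

*(ii) Suppose that the span is at most $c$ and that $j+c\le N$. Then every connected union of cells, one of which has level at most $j$, is a union of blocks of level $j+c$.*

*Proof.* For $\eta\neq\xi$, let $s(\xi,\eta)$ be the side node of $\xi$ that is a prefix of $\eta$. Following a product of moves shows that $(\xi,s(\xi,\eta))$ and $(h\xi,s(h\xi,h\eta))$ are connected in $\Gamma_N$ for every $h\in H$. If a cell $h[w]$ avoids $\xi$, then $[w]$ lies in a single side cylinder of $h^{-1}\xi$, whose level is at most $|w|$. This gives the following fact.

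$(*)$ If a connected union $U$ avoids $\xi$, then all vertices $(\xi,s)$ such that $[s]$ meets $U$ lie in one component of $\Gamma_N$. If one of the cells has level at most $j$, this component has a vertex of level at most $j$.

For (ii), let $U$ be the union and let $\xi\notin U$. By $(*)$, $U$ meets no side cylinder of $\xi$ of level greater than $j+c$. Hence it avoids the cylinder of level $j+c$ containing $\xi$. So $U$ is a union of cylinders of level $j+c$, and the same holds for each $h^{-1}U$. Every cell of level $j+c$ is therefore contained in $U$ or disjoint from it, which proves (ii).

For (i), suppose that the span is at most $c$, and let $U\neq A^N$ be a connected union. Among the maximal cylinders in $U$, choose $[w]$ with the greatest level $i$. Then $w$ is a side node of some $\xi\notin U$. By $(*)$, $U$ lies in a cylinder of level $\max(0,i-c-1)$. So it consists of at most $k^{c+1}$ cylinders of level $i$.

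Conversely, take a path $(\xi_t,s_t)$ in $\Gamma_N$, and let $h_t$ be the product of its first $t$ moves. Let $U$ be the maximal connected union of cells avoiding $\xi_0$ that contains $[s_0]$. By maximality, $h_tU$ is a union of side cylinders of $\xi_t$. By induction on $t$, it contains $[s_t]$. Since $|h_tU|=|U|$, base $k$ expansions show that $U$ contains a side cylinder of $\xi_0$ at every level visited by the path. A cylinder inside $U$ meets only one side cylinder of $\xi_0$. So $U$ needs at least as many cylinders as the path has levels. Steps change the level by less than $d$, so infinite span implies infinite width. ∎

## 4 Congruence closure modulo equations of bounded width

In this section, $c\ge1$ bounds the span of $E$, and $m=2c+d$. By Lemma 5(ii), each block of level $j\ge c$ lies in a cylinder of level $j-c$. Hence every block of level $j$ consists of at most $k^c$ cylinders of level $j$.

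Let $G_j$ be the group generated by the moves of level less than $j$. Its elements read and change only the first $j+d-1$ letters, so they also act on words of any length at least $j+d-1$.

Let $L_j$ be generated by the $G_j$-conjugates of the moves of level at least $j$. This group is normalized by $G_j$ and contains the remaining moves. So it is normal in $H$, and $H=L_jG_j$. Each generator of $L_j$ is supported in one block of level $j$. Therefore $L_j$ preserves these blocks, and restricting an element of $L_j$ to any union of them (with the identity elsewhere) gives an element of $L_j$.

Our procedure derives equivalences between tuples of constants, with one relation for each kind of block.

**Definition 6.** Let $D$ be a block of level $j$, with $j+m\le N$. Let $D^\circ$ be the set of words $p$ of length $j+m$ with $[p]\subseteq D$. Let $\Psi_D$ be the set of maps
$$\psi:A^m\to D^\circ,\qquad \psi(u)=g(wu),\qquad\text{where } g\in G_j,\ |w|=j,\ g[w]\subseteq D.$$
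For a model $M$ of $E$, let $R_D$ be the least equivalence on the maps $D^\circ\to M$ that relates $\sigma$ and $\tau$ whenever, for some $\psi\in\Psi_D$, they agree outside the image of $\psi$ and $\mathrm{val}(\sigma\psi)=\mathrm{val}(\tau\psi)$.

We have $|D^\circ|\le k^{c+m}$. After numbering the elements of $D^\circ$, only finitely many sets $\Psi_D$ arise as $N$, $j$ and $D$ vary. So the $R_D$ form a *finite* set of predicate symbols, each interpreted in every model of $E$.

For $z:A^N\to M$, let $z^D:D^\circ\to M$ give the values of the subterms at the positions in $D^\circ$. If $M$ is surjective, every map $D^\circ\to M$ has the form $z^D$.

**Lemma 7.** *Let $M$ be a surjective model of $E$, let $D$ be as above, and let $z,z':A^N\to M$. Each of the following implies $R_D(z^D,z'^D)$.*

*(i) The maps $z,z'$ agree outside the image of a chart $\varphi$ of level at least $j$, and $\mathrm{val}(z\varphi)=\mathrm{val}(z'\varphi)$.*

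*(ii) $z'=z\ell$ for some $\ell\in L_j$.*

*(iii) $j+m<N$, and $R_{D'}(z^{D'},z'^{D'})$ holds for all blocks $D'\subseteq D$ of level $j+1$.*

*Proof.* In (i), let $\varphi(u)=h(wu)$. If the image of $\varphi$ avoids $D$, there is nothing to prove. If it lies in $D$ and $h\in G_j$, replace $w$ by its prefix of length $j$. Then $(z^D,z'^D)$ is a generating pair of $R_D$.

This special case covers $z'=zg\mu g^{-1}$, where $g\in G_j$ and $\mu$ is a move at a position $w$ of level at least $j$: use the chart $u\mapsto g(wu)$ and the equations $E$. So (ii) follows. For general $h=\ell g\in L_jG_j$, apply the special case to $z\ell$ and $z'\ell$, and then use (ii). This proves (i).

For (iii), surjectivity lets us lift each generating pair of $R_{D'}$ to two maps as in (i), with any prescribed values on the other blocks. Apply (i) to these pairs, one block at a time. ∎

**The procedure.** Consider Horn clauses with at most $4k^{c+m+1}$ variables and with atoms of the forms
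$$f(x_1,\ldots,x_k)\approx x,\qquad x\approx y,\qquad R_D(\bar x,\bar y).$$
Let $\mathcal C$ be the set of those that hold in all surjective models of $E$. Up to renaming, $\mathcal C$ is a finite set depending only on $E$.

Given a flat input $(K,P)$, introduce constants $a_w$ for $a\in K$ and $w\in A^*$, where $a_\varepsilon=a$. Let $K^+$ be the set of these constants, and let $P^+$ consist of $P$ and all equations
$$f(a_{w1},\ldots,a_{wk})\approx a_w. \tag{1}$$
Call $a_w$ *short* if $|w|\le c+m$. The procedure starts from the equations of $P^+$ that involve only short constants, and closes this set of facts under the instances of $\mathcal C$ over short constants. There are $O(|K|)$ short constants, so it runs in polynomial time.

The procedure is sound, since a surjective model of $E\cup P$ can be expanded to a model of $P^+$. We now prove that it is complete.

A map $x:A^n\to K^+$ *folds to* a constant $a$, or is an *unfolding* of $a$, if its complete term rewrites to $a$ by using $P^+$ from left to right. The constant $a$ is unique because the left-hand sides are distinct. For $w\ne\varepsilon$, the only unfolding of $a_w$ of a given depth is $u\mapsto a_{wu}$.

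Fix $N_0\ge0$ and put $N=N_0+c+m$. The *origin* of a label $a_w$ at a leaf in $A^N$ is $N-|w|$. Two facts follow from the definitions.

- If a subterm of level $i$ folds to a constant of $K$, then its labels have origins at least $i$, and its leaves of origin $o$ form a union of cylinders of level $o$.
- If it folds to $a_w$ with $w\ne\varepsilon$, then all its labels have origin $i-|w|$.

**Definition 8.** A *state* is a map $x:A^N\to K^+$ such that all origins lie in $[0,N_0]$ and, for each $o$, the leaves of origin $o$ form a union of blocks of level $o+c$. There are two kinds of *operations* of level $i$.

(i) A *twist* replaces $x$ by $xh\mu h^{-1}$, where $h\in H$ and $\mu$ is a move at a position $w$ of level $i$. Its cell is $h[w]$.

(ii) A *replacement* uses a chart $\varphi$ of level $i$ such that $x\varphi$ is an unfolding of some $a\in K$. It changes $x$ on the cell of $\varphi$, so that $x\varphi$ becomes another unfolding of $a$ with origins at most $N_0$.

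Operations are reversible and send states to states. For twists, this holds because $H$ permutes blocks. A replacement of level $i$ affects only origins $o\ge i$. By Lemma 5(ii), both its cell and the new set of leaves of origin $o$ inside that cell are unions of blocks of level $o+c$.

For a block $D$ of level $j$, we say that $x$ *folds on $D$* if its subterms at all positions in $D^\circ$ fold to constants. We then write $x^D:D^\circ\to K^+$ for these constants.

**Lemma 9.** *Let $D$ be a block of level $j\le N_0+c$. Suppose that states $x,y$ are connected by operations of level at least $j$, that both fold on $D$, and that $x^D,y^D$ have short values. Then the procedure derives $R_D(x^D,y^D)$.*

*Proof.* We use downward induction on $j$. The cell of each operation lies inside or outside $D$. We discard those outside, which changes $y$ only outside $D$.

**Case 1: some label of $x$ in $D$ has origin $o\le j-c$.** This case always applies when $j=N_0+c$.

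The block $D$ lies in a block of level $o+c$, so all its labels have origin $o<j$. No replacement is then possible, and $y=x\ell$ for some $\ell\in L_j$. Moreover, all values of $x^D$ and $y^D$ are constants $a_w$ with $w\neq\varepsilon$.

Regard these constants as variables. We claim that the atom $R_D(x^D,y^D)$ is then a clause of $\mathcal C$. Assign values to the variables in a surjective model $M$. For each variable $a_w$, choose a map $A^{N-j-m}\to M$ whose $\mathrm{val}$ is the assigned value, and interpret the label $a_{wu}$ as the entry of this map at $u$. This is well defined because $|u|$ is fixed. Lemma 7(ii) now proves the claim.

**Case 2: all labels of $x$ in $D$ have origin greater than $j-c$.** Operations of level at least $j$ preserve this property. Hence every constant obtained below by folding inside $D$, at a level at most $j+m+1$, is short.

Put $J=j+2c$. A *representative* of a state $z$ is a state $z\ell$, with $\ell\in L_J$, that folds on $D$. Call $z$ *settled* if it has a representative. We use the following criterion.

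$(**)$ Suppose that for every block $B\subseteq D$ of level $J$ there is $h\in H$ such that all subterms of $zh$ of level $j+m$ inside $h^{-1}B$ fold. Then $z$ is settled.

To see this, write $h=\ell g\in L_JG_J$. Since $j+m=J+d$, the element $g$ only permutes the subterms of level $j+m$. So the subterms of $z\ell$ of that level inside $B$ fold. Combining the restrictions of these elements $\ell$ to their blocks $B$ gives a representative. It follows from $(**)$ that twists of level at least $j$ preserve being settled.

*Reordering the operations.* A twist by $\theta$ followed by a replacement with chart $\varphi$ has the same effect as a replacement with chart $\theta\varphi$ followed by the twist. So we may assume that all replacements come before all twists. The states after the last replacement are settled, because $y$ is.

Partially order the replacements by the transitive closure of the relation "$e$ occurs before $e'$ and their cells meet". Replacements with disjoint cells commute, so they may be executed in any order that extends this partial order.

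Let $e_1,\ldots,e_n$ be the replacements of level exactly $j$, in their original order. Let $I_q$ be the down-set generated by $e_1,\ldots,e_q$. Execute $I_1$, then $I_2\setminus I_1$, and so on, and finally the remaining replacements. Keep the original order within each group. Then $e_q$ is the last replacement in its group and the only one of level $j$.

*The state $z$ after $I_q$ is settled.* Let $B\subseteq D$ be a block of level $J$. If no cell of $I_q$ meets $B$, then $z$ agrees with $x$ on $B$, and $h=1$ works in $(**)$.

Otherwise, let $e$ be the last member of $I_q$, in the original order, whose cell meets $B$. We show that its level is less than $j+c$. This is clear if its level is $j$. If not, a chain of later members of $I_q$, with consecutive cells meeting, leads from $e$ to a replacement of level $j$. Let $U$ be the union of the cells of these later members. It is a connected union that avoids $B$ and meets the cell of $e$. By Lemma 5(ii), $U$ is a union of blocks of level $j+c$. The cell of $e$ meets both $U$ and its complement, so its level is less than $j+c$.

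By Lemma 5(ii) again, the cell of $e$ contains all of $B$. Thus the labels of $z$ on $B$ belong to the unfolding written by $e$. If the chart of $e$ is $u\mapsto h(wu)$, this $h$ works in $(**)$. So $z$ is settled.

The state just before $e_q$ is also settled. It differs from $z$ only on the cell of $e_q$, which is a union of blocks of level $J$, and there it also carries an unfolding.

*Deriving the atom.* We now have a sequence of settled states from $x$ to $y$. Consecutive states $z,z'$ are related in one of three ways:

- (a) by operations of level greater than $j$;
- (b) by one replacement of level $j$;
- (c) by one twist of level $j$.

Any two representatives of the same state are related as in (a). Transitivity of $R_D$ is a clause of $\mathcal C$. So it suffices to derive $R_D(\bar z^D,\bar z'^D)$ for all representatives $\bar z,\bar z'$ in case (a), and for some pair of representatives in cases (b) and (c).

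(a) The representatives are connected by operations of level at least $j+1$, and they fold on each block $D'\subseteq D$ of level $j+1$. By induction, all atoms $R_{D'}(\bar z^{D'},\bar z'^{D'})$ are derived. Take these atoms as premises, together with the equations that fold level $j+m+1$ to level $j+m$. By Lemma 7(iii), a clause of $\mathcal C$ yields the required atom.

(b) Let the chart be $u\mapsto h(wu)$, and write $h=\ell g\in L_JG_J$. The states $z\ell$ and $z'\ell$ agree outside the cell $g[w]$. Along the chart $u\mapsto g(wu)$, both are unfoldings of the same constant. In particular, their subterms of level $j+m$ inside this cell fold.

The cell is a union of blocks of level $J$, and $z$ is settled. So one element of $L_J$, supported outside the cell, makes both states fold on the rest of $D$. The resulting maps $\bar z^D,\bar z'^D$ agree outside the cell and fold to the same constant along $u\mapsto g(wu)$, $u\in A^m$. By Lemma 7(i), a clause of $\mathcal C$ with these folding equations as premises yields the atom.

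(c) Let $z'=z\theta$ with $\theta=h\mu h^{-1}$. Write $h=\ell g\in L_JG_J$ and put $\theta_0=g\mu g^{-1}$. Then $\theta_0\in L_j\cap G_J$, so $\theta_0$ permutes $D^\circ$. Also $\theta_0\equiv\theta$ modulo the normal subgroup $L_J$. Hence, if $\bar z$ represents $z$, then $\bar z\theta_0$ represents $z'$. By Lemma 7(ii), $R_D(\bar z^D,\bar z^D\theta_0)$ is an instance of a clause of $\mathcal C$ without premises.

Every clause used has at most $4k^{c+m+1}$ variables, since $|D^\circ|\le k^{c+m}$. ∎

*Proof of Theorem 2(i).* Suppose that constants $a,b\in K$ are equal in all surjective models of $E\cup P$. The algebra presented by $E\cup P^+$ is surjective, so there is an equational derivation from $a$ to $b$ using $E\cup P^+$. Let $N_0$ bound the depth of its terms.

Expand each term to a complete term of depth $N$ by the equations (1). A step using (1) becomes trivial, a step using $P$ becomes a replacement, and a step using $E$ becomes a twist. So the states $x(u)=a_u$ and $y(u)=b_u$ are connected by operations.

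Apply Lemma 9 to the block $D=A^N$ of level $0$. For this block, $R_D(\sigma,\tau)$ says exactly that $\mathrm{val}(\sigma)=\mathrm{val}(\tau)$. One more clause of $\mathcal C$ therefore derives $a\approx b$. ∎

## 5 Undecidability for unbounded width

Assume that $E$ has unbounded width, and hence infinite span. We store counter values as the levels of marked leaves. The equations of $E$ preserve levels, which makes the encoding sound. The main task is to bring the marked leaves together when an instruction has to be executed.

A *route* from $\xi_0$ consists of moves $\mu_1,\ldots,\mu_t$ and bijections $\beta_1,\ldots,\beta_t$. Here $\xi_i=\mu_i\xi_{i-1}$, and $\beta_i$ maps the side nodes of $\xi_{i-1}$ to those of $\xi_i$, preserving levels and the components of $\Gamma(\mu_i,\xi_{i-1})$. By Lemma 4, such bijections exist for any sequence of moves.

Two side nodes of $\xi_0$ are *linked* if, for some route, their images under $\beta_{t-1}\cdots\beta_1$ lie in the same component of $\Gamma(\mu_t,\xi_{t-1})$. The levels of linked nodes differ by less than $d$. A *track* is a sequence of distinct side nodes of one word in which consecutive nodes are linked. Its *rise* is its last level minus its first level.

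**Lemma 10.** *There is a number $\delta$ such that there are tracks of arbitrarily large rise with no segment of rise less than $-\delta$.*

*Proof.* Given a path $(\xi_i,s_i)$ in $\Gamma_N$, choose a route with the same moves and put $r_i=(\beta_i\cdots\beta_1)^{-1}s_i$. Consecutive nodes $r_i$ are linked, and $|r_i|=|s_i|$. After removing repetitions, we obtain tracks of arbitrarily large rise.

Call a track *normal* if its first level is minimal and its last level is maximal. A segment of greatest rise in any track is normal.

Suppose that the lemma fails. We show by induction on $n$ that every normal track of sufficiently large rise crosses some half-integer level at least $2n+1$ times. This is clear for $n=0$. For the induction step, the failure of the lemma gives, in every track of sufficiently large rise, a segment whose reversal is normal and has large rise. By induction, this segment crosses some half-integer $\lambda$ at least $2n+1$ times. It starts above $\lambda$ and ends below it. If the whole track is normal, it crosses $\lambda$ at least once more before the segment and once more after it.

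However, each step crossing $\lambda$ has an endpoint with level in $(\lambda-d,\lambda)$. A track contains at most $d(k-1)$ such nodes, each on at most two steps. This is a contradiction. ∎

**The machine.** We use deterministic two-counter machines that empty their counters before halting [16]. Encode counter values $u,v$ by $2^u3^v$. An instruction then multiplies by $2$ or $3$, or tests divisibility by one of them and divides if possible. So for each nonhalting state $q$ and each $0\le\rho<6$, the machine step has the form
$$(q,\,6y+\rho)\ \mapsto\ (p,\,ay+b),\qquad 1\le a\le18,\quad 0\le b\le18,$$
where $p,a,b$ depend on $q$ and $\rho$. We use this formula for all $y\in\mathbb Z$.

Let $q_0$ and $q_h$ be the initial and halting states. Given a machine, deciding whether $(q_0,1)$ reaches $(q_h,1)$ is r.e.-complete. For a suitable fixed machine, so is deciding whether $(q_0,n)$ reaches $(q_h,1)$ for a given $n\ge1$.

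Take the free commutative monoid on the following *tokens*: the *heads* $q,\bar q,q^\rho,\bar q^\rho$ (only $q_h$ itself for the halting state), and $X_i,Y_i,Z_i$ for $i\in\mathbb Z$. Let $\alpha$ be the automorphism that fixes heads and increases every index by one. Put
$$S=q_0+X_1+Y_0+Z_0,\qquad T=q_h+X_1+Y_0+Z_0.$$
The *rules* are the images, under all integer powers of $\alpha$, of the following equations, where $q,\rho,p,a,b$ are as above:
$$\begin{aligned}
&\text{(R1)}\quad q+X_6=\bar q+X_0, &&\text{(R2)}\quad \bar q+Y_0=q+Y_1,\\
&\text{(R3)}\quad q+X_\rho+Z_0=q^\rho+X_b+Z_0, &&\text{(R4)}\quad q^\rho+Y_1=\bar q^\rho+Y_0,\\
&\text{(R5)}\quad \bar q^\rho+X_0=q^\rho+X_a, &&\text{(R6)}\quad q^\rho+Y_0+Z_0=p+Y_0+Z_0,\\
&\text{(R7)}\quad S=\alpha S,\quad T=\alpha T.
\end{aligned}$$

Let $M$ be the quotient monoid, with the operation
$$f(u_1,\ldots,u_k)=\alpha(u_1+\cdots+u_k).$$
This operation is surjective and satisfies every nested permutation equation. A *configuration* is a sum of one head and tokens $X_{z+x},Y_{z+y},Z_z$.

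**Lemma 11.** *Let $n\ge1$. We have $q_0+X_n+Y_0+Z_0=T$ in $M$ if and only if $(q_0,n)$ reaches $(q_h,1)$. In that case, there is a rewriting sequence to $T$ that uses only (R1)–(R6) and has only nonnegative indices.*

*Proof.* Rules send configurations to configurations. Associate a machine configuration with each, according to its head:
$$q:\ (q,\,x+6y),\qquad \bar q:\ (q,\,x+6y+6),\qquad q^\rho:\ (p,\,x+ay),\qquad \bar q^\rho:\ (p,\,x+ay+a).$$
Rule (R3) performs one machine step, and the other rules preserve the associated configuration. As the machine is deterministic, the property of reaching $(q_h,1)$ is preserved in both directions.

Conversely, start with $y=0$. Repeating (R1) and (R2) divides $x$ by $6$. Then (R3), repetitions of (R4) and (R5), and finally (R6) complete one machine step and return to $y=0$. ∎

**The ground equations.** Put $\Delta=\delta+18+2d$. Introduce a constant $\langle u\rangle$ for each subsum $u$ of a configuration such that all indices in $u$ lie in $[-\Delta,\Delta]$. Let $P$ consist of all equations between these constants of the following two forms:
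$$f(\langle u_1\rangle,\ldots,\langle u_k\rangle)\approx\langle\alpha(u_1+\cdots+u_k)\rangle,$$
$$\langle u\rangle\approx\langle v\rangle,\quad\text{where $v$ results from $u$ by one rule application.}$$
The set $P$ is finite and computable from the machine. Interpreting $\langle u\rangle$ as $u$ makes $M$ a surjective model of $E\cup P$.

A *placement* of a configuration on $\xi\in A^N$ assigns a side node of $\xi$ to each of its four tokens. A token of index $i$ at node $s$ has *deviation* $\bigl|i-|s|\bigr|$. A head has deviation $0$. A placement is *safe* if all deviations are at most $\Delta-d$.

The *comb* of a safe placement is the term with $f$ at each proper prefix of $\xi$, with $\langle0\rangle$ at $\xi$, and with $\langle\alpha^{-|s|}u_s\rangle$ at each side node $s$. Here $u_s$ is the sum of the tokens placed at $s$.

**Lemma 12.** *If two safe placements on $\xi$ differ by moving one token to a linked node, then their combs are equal modulo $E\cup P$.*

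*Proof.* First consider safe placements on $\xi$ and $\mu\xi$ such that, for each token, its two nodes lie in one component of $\Gamma(\mu,\xi)$. We show that their combs are equal. Let $\mu$ be a move at $w$. We may assume that $w$ is a prefix of $\xi$, since otherwise the placements coincide.

Suppose that each token passes along a single edge, from $s$ to $s'$. If $s$ is in the window, there is a word $v$ of length $|w|+d$ with $[v]\subseteq[s]$ and $\mu[v]\subseteq[s']$. Use $P$ to expand the side leaves in the window down to level $|w|+d$, sending each token to its word $v$. Apply the equation of $E$ that defines $\mu$. Then use $P$ to contract the new side subterms to leaves. The result is the second comb.

In general, each token follows a walk of odd length in $\Gamma(\mu,\xi)$. By traversing edges back and forth, we make the four walks equally long. We then repeat the preceding step with $\mu$ and $\mu^{-1}$ alternately. A token that starts in the window stays at levels in the window, and the other tokens keep their levels. So deviations never exceed $\Delta$, and all the required constants exist.

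Now let a route witness that $r$ and $r'$ are linked. Transport all tokens along $\beta_1,\ldots,\beta_{t-1}$. At the last move, send the chosen token to $\beta_t\cdots\beta_1(r')$, and send the others along $\beta_t$. Then return along $\beta_t^{-1},\ldots,\beta_1^{-1}$. The chosen token is now at $r'$, and the others are at their original nodes. The intermediate placements are safe because the $\beta_i$ preserve levels. ∎

*Proof of Theorem 2(ii).* If $\langle S\rangle\approx\langle T\rangle$ holds in all surjective models of $E\cup P$, then it holds in $M$. By Lemma 11, $(q_0,1)$ then reaches $(q_h,1)$. It remains to derive this equation from $E\cup P$ when $(q_0,1)$ reaches $(q_h,1)$.

Take a track $r_0,\ldots,r_n$ from Lemma 10, and put $z=|r_0|$. By Lemma 11, there is a rewriting sequence from $\alpha^zS$ to $\alpha^zT$ in which every step is one of (R1)–(R6), shifted by some $i\ge z$. We choose the rise of the track so large that $i+18\le|r_n|$ for all these shifts.

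For $z\le i\le|r_n|$, let $r(i)$ be the first node of the track with level at least $i$. Then $i\le|r(i)|<i+d$. For $i\le i'$, the nodes between $r(i)$ and $r(i')$ have levels in $[i-\delta,\,i'+d)$. We say that a token of index $i$ is *parked* when it is at $r(i)$.

By (R7) and $P$, the constant $\langle S\rangle$ equals $f$ applied to one copy of $\langle S\rangle$, in any argument, and copies of $\langle0\rangle$. Also $\langle0\rangle\approx f(\langle0\rangle,\ldots,\langle0\rangle)$. Hence $\langle S\rangle$ equals the comb with all tokens of $\alpha^zS$ at $r_0$. Use Lemma 12 to park its indexed tokens.

To simulate a rule shifted by $i$, move the head and the other tokens of the rule along the track to $r(i)$. Apply the rule at that leaf, and park the resulting indexed tokens. The indexed tokens that move have indices in $[i,i+18]$ and visit only levels in $[i-\delta,\,i+18+d)$. Their deviations are at most $\delta+18+d=\Delta-d$, so Lemma 12 applies throughout.

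At the end, move all tokens of $\alpha^zT$ to $r_0$. By (R7), the resulting comb equals $\langle T\rangle$. Thus the same construction reduces the halting problem to both $\mathrm{WP}(E)$ and $\mathrm{WP}_s(E)$. ∎

## 6 Congruence closure without surjectivity

We first treat the medial law and its variants. Of the $24$ equations in the following theorem, $8$ are tree-preserving. The other $16$ include the medial law and the paramedial law $(xy)(zw)\approx(wy)(zx)$.

**Theorem 13.** *Let $f$ be binary, and let $E$ be a set of equations of the form*
$$f(f(x_1,x_2),f(x_3,x_4))\approx f(f(x_{\rho(1)},x_{\rho(2)}),f(x_{\rho(3)},x_{\rho(4)})),\qquad\rho\in S_4.$$
*If all of them are tree-preserving, then $\mathrm{WP}(E)$ is decidable in polynomial time. Otherwise, there is a fixed finite set $P$ of ground equations such that equality of ground terms modulo $E\cup P$ is r.e.-complete.*

*Proof.* Suppose that some equation is not tree-preserving. Then its permutation maps neither pair of sibling leaves onto a pair of siblings. So the two side nodes in the window of a corresponding move lie in one component of $\Gamma(\mu,\xi)$. Consequently, the nodes $r_i=1^{i-1}2$, $1\le i\le N$, form a track on $1^N$ for every $N\geq2$, and we may take $\delta=0$.

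Construct $P$ from the fixed machine of Section 5. Given $n\geq1$, form the comb on $1^{n+1}$ with $q_0,Y_1,Z_1$ at $r_1$ and $X_{n+1}$ at $r_{n+1}$. Expanding its last leaf $\langle0\rangle$ lengthens the comb as far as needed. By Lemma 11 and the simulation above, this term equals $\langle T\rangle$ if and only if $(q_0,n)$ reaches $(q_h,1)$.

Now suppose that $E$ is tree-preserving, and let $(K,P)$ be a flat input. We reduce to Theorem 2(i). Call a ground term *compound* if it is headed by $f$ or is a right-hand side in $P$. With a new $4$-ary symbol $g$ and a new constant $e$, define $a^*=a$ for constants and
$$f(s,t)^*=\begin{cases}g(s^*,t^*,e,e)&\text{if $s$ and $t$ are both compound},\\ g(e,e,s^*,t^*)&\text{otherwise}.\end{cases}$$
Let $P^*$ consist of the translated equations and $g(e,e,e,e)\approx e$.

For each permutation $\pi$ of $E$, define a permutation of $\{1,2,3,4\}^2$ as follows. If $\pi(i,j)=(i',j')$, send $(i,j)$ to $(i',j')$ and $(i,j+2)$ to $(i',j'+2)$. Fix the words beginning with $3$ or $4$. The corresponding equations $E^*$ for $g$ are tree-preserving, so they have width $1$. We claim that two constants of $K$ are equal modulo $E\cup P$ if and only if they are equal in all surjective models of $E^*\cup P^*$.

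A step using $E\cup P$ replaces a compound subterm by a compound subterm. So it translates into steps using $E^*\cup P^*$, after expanding occurrences of $e$ where necessary.

For the converse, add the equations (1), written for $g$, for the noncompound constants only. The resulting presentation defines a surjective algebra. A *copy* of $t$ is a term obtained from $t^*$ by two kinds of substitution. Each occurrence of $e$ may be replaced by a term over $g,e$. Each occurrence of a noncompound constant may be replaced by a term derived from it using only $E^*$ and (1). Consider a step applied to a copy of $t$.

- Inside a substituted part, no translated equation of $P$ applies, and the result is again a copy of $t$.
- Outside these parts, a ground step must use a translated equation of $P$, and it corresponds to a $P$-step on $t$.
- An $E^*$-step at a node of the first form in the translation corresponds to an $E$-step on $t$. At a node of the second form, it changes only the two parts built from $g,e$.

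Thus every term derivable from $a\in K$ is a copy of a term equal to $a$ modulo $E\cup P$. A constant of $K$ is a copy only of itself, which proves the claim. ∎

The next theorem allows arbitrary linear equations. We use the result of Mayr and Meyer [14] that the word problem for commutative monoids, with a finite presentation as part of the input, is EXPSPACE-complete.

**Theorem 14.** *Let $E$ be a finite set of linear equations for $f$ that includes all flat permutation equations for $f$.*

*(i) If every equation of $E$ is tree-preserving, then $\mathrm{WP}(E)$ is decidable in polynomial time.*

*(ii) Otherwise, $\mathrm{WP}(E)$ is EXPSPACE-hard. If, in addition, $E$ consists of nested permutation equations, then $\mathrm{WP}(E)$ is undecidable.*

*Proof.* In (i), $E$ is equivalent to its flat part, so the result is that of [11].

We first prove the last assertion of (ii). Suppose that $E$ consists of nested permutation equations and has span at most $c$. Put $J=c+d$ and $N=J+d$. The blocks of level $J$ partition $A^J$, and each lies in a cylinder of level $d$. The flat equations make this partition invariant under all tree automorphisms.

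Tree automorphisms act transitively on pairs of words whose longest common prefix has a given length. So the blocks are exactly the cylinders of some level $j\ge d$. The moves of levels $j-1,\ldots,j-d$ must permute these cylinders. Hence every permutation $\pi$ of $E$ is a tree automorphism. If some equation is not tree-preserving, the width is therefore unbounded, and Theorem 2(ii) applies.

For the lower bound, choose an equation $s\approx t$ of $E$, suitably oriented, and a cluster $U$ of $t$ that is not a cluster of $s$. Let $s_0$ be the smallest subterm of $s$ that contains all variables of $U$. Every cluster has size congruent to $1$ modulo $k-1$. So $U$ cannot be the union of the clusters of $r$ arguments of $s_0$ with $2\le r<k$.

Hence some argument of $s_0$ contains variables $x\in U$ and $y\notin U$, while another contains a variable $z\in U$. In $s$, the variables $x$ and $z$ lie below side nodes of the path to $y$, and the levels of these side nodes differ by some $b\ge1$. Let $d$ bound the depths of $s$ and $t$.

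By introducing generators, we may assume that a given commutative monoid has relations $u+v=w$, where $u,v,w$ are generators or the identity $e$. We may also assume that two generators are to be compared. Use the generators and $e$ as constants. Let $P$ contain all equations between ground terms of depth at most $d$ whose sums of leaves, ignoring $e$, are identical or differ by one application of a relation. This set has polynomial size. The monoid, with $f$ interpreted as the sum, is a model of $E\cup P$.

Conversely, consider a long term whose occurrences of $f$ lie on one path. Choose side leaves at intervals of $b$ levels, at least $d$ levels away from both ends, and call them *slots*. Label all other leaves by $e$. By $P$, a generator equals such a term with that generator in one slot and $e$ in the others.

Given two adjacent slots, use the flat equations to align a portion of the path with the path to $y$ in $s$, and the two slots with the side nodes above $x$ and $z$. Use $P$ to expand the side leaves into an instance of $s$, placing the contents of the two slots at $x$ and $z$. Now apply $s\approx t$. The subterm corresponding to $U$ has depth at most $d$ and contains both contents. So $P$ can exchange them, or replace $u,v$ by $w,e$ or conversely. Then undo the preparatory steps.

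We can therefore permute the slots and apply any relation. With enough slots, every derivation in the monoid is simulated. ∎

## 7 Examples of bounded and unbounded width

**Example 1.** Let $f$ be ternary, and consider
$$t=f(f(x_1,x_2,x_3),\,f(y_1,y_2,y_3),\,z).$$

Let $E_1$ equate $t$ with the term obtained by swapping $x_2$ and $y_1$. The move at $1^{i-1}$ fixes $1^N$ and sends $[1^i2]$ into $[1^{i-1}2]$. So the span is infinite, and both $\mathrm{WP}(E_1)$ and $\mathrm{WP}_s(E_1)$ are undecidable.

Let $E_2$ instead swap $x_3$ and $y_3$, that is, the positions $13$ and $23$. This equation is not tree-preserving either. For a side node $s$ of $\xi$ with level $i$ and last letter $y$, give $(\xi,s)$ the weight $i$ if $y,\xi_i\in\{1,2\}$, and the weight $i-1$ otherwise.

Consider a window with levels $i,i+1$. If $\xi_i\in\{1,2\}$, each edge that changes the level joins an upper node of weight $i$ to a lower node for which exactly one of the two relevant letters is $3$. This lower node also has weight $i$. If $\xi_i=3$, no edge changes the level. In both cases, edges within one level preserve the weight. So the weight is constant on components, and the span is at most $1$. Therefore $\mathrm{WP}_s(E_2)$ is decidable in polynomial time.

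**Example 2.** Surjectivity cannot be omitted from Theorem 2(i). Take a deterministic Turing machine with a one-way infinite tape and an undecidable halting problem. Assume that it erases its tape and returns to the left end before halting. Write its instructions as length-preserving word rules $u\to v$ over an alphabet $A$ that includes the states.

Encode a word $w$ as the term with $f$ at the proper prefixes of $w$, a constant $b$ at $w$, and a constant $\bot$ at all other leaves. For each rule $u\to v$, take an equation whose sides have $f$ exactly at the prefixes of $u$ and of $v$, respectively, including $u$ and $v$ themselves. Use the same distinct variables at each level on both sides, and keep their order at the last level. These equations are tree-preserving, so they have width $1$.

On an encoded word, the equations apply precisely the rules and their inverses, at occurrences followed by another letter. Add one ground equation identifying $b$ with the encoding of a single blank. It adds and removes trailing blanks. By Post's argument [21], an initial configuration equals the halting configuration if and only if the machine halts on it. So $\mathrm{WP}(E)$ is undecidable, whereas $\mathrm{WP}_s(E)$ is decidable in polynomial time.

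## 8 Conclusion

We have classified congruence closure modulo finite sets of nested permutation equations for one surjective function symbol. Bounded width gives a polynomial time procedure, and unbounded width gives undecidability, even without surjectivity. For symbols that need not be surjective, we have determined the polynomial cases among the variants of the medial law and among the linear extensions of full symmetry.

Two questions remain. First, our procedure is obtained separately for each $E$. We have not shown how to compute its finite set of clauses from $E$, and we do not know whether bounded width is decidable. Second, without surjectivity, a leaf that cannot be expanded may prevent an equation from applying. Example 2 shows that this can cause undecidability by itself, so a full classification in that setting needs an invariant beyond width.
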